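# Exact Equilibria for Round-Trip Air Marshal Games with Coverage Bounded Away from One

Claude

*Autonomous unpublished manuscript*

## Abstract

The federal air marshal (FAMS) security game is NP-hard even when every schedule is a round trip of one outbound and one return flight. We study round-trip games with τ classes of interchangeable marshals, and mixed strategies that cover no flight with probability above 1−ε. We prove the following.

1. The best such strategy can be computed exactly and deterministically in time f(τ,ε) times a fixed polynomial, for arbitrary general-sum payoffs. It is a Strong Stackelberg Equilibrium whenever some equilibrium obeys the coverage bound.
2. Suppose the small classes contain K marshals in total and every other class contains at least 600(K+1)/ε². Under the coverage bound, the budgets of the large classes need only be imposed in expectation, and nothing is lost. This threshold is optimal up to a constant factor.
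3. Equilibrium computation is NP-hard or W[1]-hard if we drop the bound on τ, the bound on coverage, or the limit of two flights per schedule.

## Introduction

In a Stackelberg Security Game (SSG), a defender commits to a random allocation of resources and an adversary then chooses a target. A fast way to attack such a game is to optimize over expected allocations, called marginals. The optimal marginal, however, need not be the mean of any distribution over valid allocations.

Sinha, Schlenker, Dmello and Tambe (2017) studied this obstacle for FAMS and for threat screening games (TSGs). They gave hardness results, and proposed sampling from the optimal marginal and repairing each sample. Their guarantee for FAMS is a factor $2^Ck$, where $k$ is the number of marshals and each flight shares a schedule with at most $C$ others. Their experiments show far smaller losses. This raises the question of when any loss is necessary.

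We answer it for round trips, the schedules used for international flights (Xu et al. 2017). Say that a strategy has *headroom* ε if it leaves each flight uncovered with probability at least ε. In a standard zero-sum setting, some equilibrium has constant headroom whenever marshals are scarce and the stakes of different flights are comparable (Corollary 2).

The *first contribution* is an exact algorithm. It finds the best commitment with headroom ε in time $2^{(1/\varepsilon)^{O(\tau)}}$ times a polynomial whose degree depends on neither τ nor ε. To our knowledge, no exact polynomial-time algorithm was known even for two classes and constant headroom. Our algorithm never solves the defender best response problem. It only finds a response that is at least as good as every mixed strategy with headroom, and we show that this suffices.

The *second contribution* identifies the constraints that can make a marginal with headroom non-implementable. They belong to a *core* of small classes. The running time is single exponential in $K/\varepsilon$, where $K$ is the number of marshals in the core, however many other classes there are. When the core is empty, every marginal with headroom is implementable.

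The *third contribution* is a set of lower bounds. The class size that defines the core is optimal up to a constant. Under standard complexity assumptions, none of our three restrictions can be removed.

We also record a simpler exact algorithm for TSGs with few screening resources. The Appendix contains complete proofs.

## Related Work

Korzhyk, Conitzer and Parr (2010) showed that games with two-target schedules are solvable in polynomial time when all resources are identical. They also showed NP-hardness for heterogeneous resources, even for round trips. Column generation (Jain et al. 2010) is exact but has no polynomial guarantee.

Xu (2016) proved that solving a security game for all payoffs is equivalent to solving its defender best response (DBR) problem. He also gave symmetric games that are easier than their DBR problem. With two classes of marshals, DBR already contains bipartite exact matching (Papadimitriou and Yannakakis 1982), and it has binary weights in addition. The algebraic method of Mulmuley, Vazirani and Vazirani (1987) applies, but it is pseudo-polynomial in the weights and its exponent grows with τ.

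Budish et al. (2013) showed that marginals are implementable when the constraints split into two laminar families. Round-trip FAMS has three: outbound flights, return flights and classes. Previous ways of adding a third family give up some value or satisfy it only approximately. They include:

- soft constraints (Akbarpour and Nikzad 2020);
- multi-budgeted matchings (Chekuri, Vondrák and Zenklusen 2011; Grandoni et al. 2014; Bansal 2019);
- colored matchings (Mastrolilli and Stamoulis 2014; arXiv:2612.47190).

We assume headroom and keep both the marginals and the constraints exact.

Several of our tools are borrowed. Cutting long alternating paths is standard in the work on budgeted matchings, where each cut loses some weight. The new point in Lemma 1 is that headroom pays for the cuts in full. Lemma 3 uses iterated rounding in the manner of Beck and Fiala (1981) and Király, Lau and Singh (2012). We also use color coding (Alon, Yuster and Zwick 1995) and the decomposition method of Carr and Vempala (2002).

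## Model and Notation

We use the allocation model of Sinha et al. For a vector $x$ and an index set $S$, write $x[S]=\sum_{e\in S}x_e$. Sets are identified with their indicator vectors. The set $P$ of pure strategies consists of the non-negative integral allocations that satisfy the assignment constraints. The marginal strategies $MgS$ are the non-negative real allocations that satisfy them. A marginal is *implementable* if it lies in $conv(P)$.

**Adversary's action**: The adversary attacks one target $t$. If $t$ is covered with probability $c_t$, the defender receives $c_tU_s^t+(1-c_t)U_u^t$, where $U_s^t>U_u^t$. The adversary's utility is also affine in $c_t$. In a Strong Stackelberg Equilibrium (SSE), the defender commits optimally and the adversary breaks ties in her favor. All data are rational, and "poly" denotes a fixed polynomial in the input length.

### FAMS

The targets are flights. The input lists the marshals and the schedules that each may fly. A marshal flies at most one schedule, and a flight carries at most one marshal. In a *round-trip game*, the flights are divided into outbound and return flights. Each schedule is either a single flight or one flight of each kind.

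**Classes**: Marshals with the same permitted schedules form a class. The class sizes are $k_1\le\dots\le k_\tau$.

Form a bipartite multigraph on the flights, with one edge for each pair of a class and a schedule permitted to it. A single-flight schedule gets a private dummy endpoint. Let $E_i$ be the edges of class $i$, and let $x(v)$ be the sum of $x$ over the edges at $v$. Then $c_t=x(t)$, and
$$P=\{\text{matchings } Z: Z[E_i]\le k_i\ \forall i\},$$
$$MgS=\{x\ge0: x(v)\le1\ \forall v,\ \ x[E_i]\le k_i\ \forall i\}.$$
A *fractional matching* is a vector $x\ge 0$ with $x(v)\le1$ for all $v$. Since the graph is bipartite, it is a convex combination of matchings.

**Headroom**: For $0<\varepsilon\le1/2$, let $R_\varepsilon=\{x: x(v)\le1-\varepsilon\ \forall v\}$. A strategy has headroom ε exactly when its marginal lies in $R_\varepsilon$.

**The core**: Let $K_j=k_1+\dots+k_j$, with $K_0=0$. Take the least $j\ge0$ such that $j=\tau$ or
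$$k_{j+1}\ge 600(K_j+1)/\varepsilon^2 .$$
Classes $1,\dots,j$ form the *core*, and $K=K_j$ is its size. The other classes are *large*. Each class that joins the core multiplies $K+1$ by at most $601/\varepsilon^2$, so
$$K+1\le(601/\varepsilon^2)^\tau. \tag{1}$$
A matching is *core-feasible* if it respects the budgets $k_i$ of the core classes. Let $Q$ be the convex hull of the core-feasible matchings.

### TSG

A team is formed from a subset of the $r$ screening resources. The entry $x_{i,j}$ counts the passengers of category $j$ screened by team $i$. All passengers must be screened, and the teams that use a resource share its capacity. Detection probabilities are linear in $x$. The game is zero-sum and Bayesian, and its equilibrium is a linear program over $conv(P)$.

## Computation Complexity

We first show why three restrictions are needed. Call a game *subset-closed* if a marshal who may fly a schedule may also protect any part of it. This is a standard assumption (Korzhyk et al. 2011).

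**Theorem 1.** *There is a constant $\varepsilon_0>0$ such that the following hold for subset-closed zero-sum FAMS games with $U_s^t=1$ and $U_u^t=0$.*

- *(a) Computing the value of a round-trip game is NP-hard, even if some equilibrium has headroom $\varepsilon_0$.*
- *(b) Without a headroom assumption, computing the value of a round-trip game is W[1]-hard with parameter τ.*
- *(c) If schedules may contain three flights, computing the value is NP-hard, even if $\tau=2$ and some equilibrium has headroom $\varepsilon_0$.*

*Proof Sketch.* Parts (a) and (c) start from the gap version of three-dimensional matching, and add a gadget that keeps the value away from 1. Part (b) encodes bin packing, with one class for each bin. ∎

The proof of (b) shows that DBR is W[1]-hard as well. So a fixed-parameter algorithm cannot be expected to rely on exact best responses.

## Exact Approach

Our main result is the following.

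**Theorem 2.** *Consider a round-trip FAMS game with arbitrary payoffs. Let $0<\varepsilon\le1/2$, and let $K$ be the size of the core. The following tasks can be done deterministically in time*
$$2^{O(K/\varepsilon)}\,\mathrm{poly}\ \le\ 2^{(1/\varepsilon)^{O(\tau)}}\,\mathrm{poly}.$$

- *(a) Decide whether a given marginal with headroom ε is implementable and, if it is, write it as a mixed strategy.*
- *(b) Find an optimal commitment among the mixed strategies with headroom ε. This is an exact SSE whenever some SSE has headroom ε.*

Algorithm 1 outlines the method for (b).

> **Algorithm 1: Exact commitment**
>
> 1. Compute the core.
> 2. Find the best marginal $x$ in $Q\cap MgS\cap R_\varepsilon$ by the ellipsoid method, using Theorem 3 for separation.
> 3. Decompose $x$ into pure strategies, using Theorem 4.

### FAMS

Call a matching $Z$ *near* a matching $M$ if $Z\setminus M$ and $M\setminus Z$ each have at most $s=17K/\varepsilon$ edges. Steps 2 and 3 both rest on one lemma.

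**Lemma 1.** *Let $x\in Q\cap R_\varepsilon$, and let $M$ be a matching without core edges. There are a set $H$ of at most $8K/\varepsilon$ vertices and a random core-feasible matching $Z$, always near $M$, such that*
$$y=x+M-\mathbb E[Z]$$
*is a fractional matching that vanishes on core edges and satisfies $y(v)\le1-\varepsilon/2$ for all $v\notin H$.*

*Proof Sketch.* Draw a core-feasible matching with mean $x$ and compare it with $M$. Transfer its core edges to $M$, along with short stretches of the alternating paths around them. Shortening the paths requires cutting some edges. We cut at random, and only where there is enough headroom to put the cut edges back fractionally. ∎

**Theorem 3.** *Let $w$ be any edge weights, and let $M$ be a maximum-weight matching without core edges. A heaviest core-feasible matching $Z$ near $M$ satisfies $w\cdot Z\ge w\cdot x$ for every $x\in Q\cap R_\varepsilon$. It can be found in time $2^{O(K/\varepsilon)}\,\mathrm{poly}$.*

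Step 2 imposes the budgets of the large classes only in expectation. The next theorem shows that this is enough.

**Theorem 4.** *In every round-trip game,*
$$conv(P)\cap R_\varepsilon\;=\;Q\cap MgS\cap R_\varepsilon .$$
*Given $x$ in this set and weights $w$, one can find $Z\in P$ with $w\cdot Z\ge w\cdot x$ in time $2^{O(K/\varepsilon)}\,\mathrm{poly}$.*

*Proof Sketch.* Shift the weights in each large class so that their median under $x$ is zero. Use the headroom to add mass to the heavier half, round, and insert the core by Lemma 1. Each large class now has a surplus, which we remove from the lighter half. Neither the addition nor the removal lowers the shifted weight. ∎

Taking $K=0$ in Theorems 2 and 4 gives a condition under which the marginal linear program is exact.

**Corollary 1.** *If every class of a round-trip game has at least $600/\varepsilon^2$ marshals, then every marginal with headroom ε can be implemented in polynomial time. The number of classes is unrestricted.*

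The threshold for large classes has the right dependence on both $K$ and ε.

**Theorem 5.** *There is a constant $c>0$ such that, for every integer $K\ge0$ and every $0<\varepsilon\le c$, some round-trip game has the following properties. Two classes have at least $c(K+1)/\varepsilon^2$ marshals each. The other classes have at most $K$ marshals in total. If $Q$ is defined by those other classes, the identity in Theorem 4 fails.*

In subset-closed zero-sum games, the headroom is determined by the value of the game and need not be supplied.

**Corollary 2.** *Consider a subset-closed zero-sum round-trip game with value $z^*$, and let*
$$\varepsilon^*=\min_t\frac{U_s^t-z^*}{U_s^t-U_u^t}.$$
*If $\varepsilon^*>0$, an exact equilibrium can be found, without knowledge of $\varepsilon^*$, in time $2^{(2/\varepsilon^*)^{O(\tau)}}\,\mathrm{poly}$.*

*Suppose also that all $U_s^t$ are equal, and that the stakes $U_s^t-U_u^t$ are within a factor ρ of one another. With $k$ marshals and $n$ flights, $\varepsilon^*\ge(1-2k/n)/\rho$.*

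For example, the payoffs in the experiments of Sinha et al. have a common $U_s^t$ and $\rho\le9$. A subset-closed round-trip game with such payoffs and $k\le n/4$ has $\varepsilon^*\ge1/18$. These games are therefore fixed-parameter tractable in the number of classes alone.

### TSG

TSGs need no headroom. The following is a direct application of standard integer programming.

**Proposition 1.** *An exact equilibrium of a zero-sum Bayesian TSG with $r$ screening resources can be computed in time $f(r)\,\mathrm{poly}$, for a computable function $f$. The numbers of teams, flights and risk levels are unrestricted.*

## Conclusion

Round-trip FAMS games with few classes can be solved with no loss when an equilibrium keeps coverage away from one. In that region, only the core can obstruct implementability.

The results are theoretical, and we report no experiments. The constants are not optimized, and the worst-case dependence on τ is doubly exponential. We do not cover longer schedules, including the five-flight schedules in the experiments of Sinha et al. We also leave open whether a fixed number of classes admits an exact polynomial-time algorithm without headroom. Theorem 1(b) only rules out a fixed-parameter one, assuming FPT ≠ W[1].

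## Appendix

### Implementability

**Proof of Lemma 1**: Let $N$ be a random core-feasible matching with $\mathbb E[N]=x$. The components of the symmetric difference $N\triangle M$ are alternating paths and cycles. Call a component *marked* if it contains a core edge. There are at most $K$ marked components, and they contain all core edges of $N$.

Let $\pi_v$ be the probability that $v$ is an endpoint of a marked path. Then $\sum_v\pi_v\le2K$. Hence the deterministic set
$$H=\{v:\pi_v>\varepsilon/4\}$$
has at most $8K/\varepsilon$ vertices.

*Cutting.* Call an edge of $N$ *eligible* if it lies in a marked component, is not a core edge, and has no endpoint in $H$. Number the eligible edges consecutively along each marked component. Let $\ell=\lceil4/\varepsilon\rceil$, and choose a uniform residue modulo $\ell$, independently of $N$. Let $C$ be the set of eligible edges whose numbers have that residue. Given $N$, each edge lies in $C$ with probability at most $\varepsilon/4$.

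Let $X$ be the union of the components of $(N\setminus C)\triangle M$ that contain a core edge. Define
$$Z=M\triangle X,\qquad Z'=(N\setminus C)\triangle X .$$
Both are matchings, because they arise by exchanging whole components between two matchings. The core edges of $Z$ are exactly those of $N$, and $Z'$ has none. Thus $Z$ is core-feasible. As vectors,
$$N+M-Z=Z'+C. \tag{2}$$

*Distance.* The set $X$ has at most $K$ components. Each contains at most $2(\ell-1)\le8/\varepsilon$ eligible edges. The factor 2 allows for the place where the numbering of a cycle wraps around. Every other edge of $X\cap N$ is a core edge or meets $H$. Therefore
$$|X\cap N|\le 8K/\varepsilon+K+|H|\le K+16K/\varepsilon .$$
Each component alternates, so $|X\cap M|\le|X\cap N|+K$. Since $\varepsilon\le1/2$, both counts are at most $17K/\varepsilon$. So $Z$ is near $M$.

*Loads.* By (2), $y=\mathbb E[Z'+C]$ is non-negative and vanishes on core edges. If $v\in H$, no edge of $C$ meets $v$, so $y(v)=\mathbb E[Z'(v)]\le1$.

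Now let $v\notin H$. If $M$ covers $v$ and $Z$ does not, then the $M$-edge at $v$ lies in $X$ and $N\setminus C$ has no edge at $v$. So either $v$ is an endpoint of a marked path, or its $N$-edge lies in $C$. Each event has probability at most $\varepsilon/4$. Hence
$$y(v)=x(v)+\mathbb E[M(v)-Z(v)]\le1-\varepsilon+\varepsilon/2 .\qquad∎$$

We need three more lemmas.

**Lemma 2.** *Given weights $w$ and a matching $M$ without core edges, a heaviest core-feasible matching near $M$ can be found in time $2^{O(K/\varepsilon)}\,\mathrm{poly}$.*

*Proof.* If $K=0$, the answer is $M$. Otherwise let $p=\lceil4s\rceil$. If $Z$ is near $M$, then $Z\triangle M$ touches at most $p$ vertices. It is a vertex-disjoint union of alternating cycles and paths, where a path may end in a non-$M$ edge only at a vertex that $M$ leaves uncovered. Conversely, exchanging along any such union gives a matching.

Naor, Schulman and Srinivasan (1995) construct, in time $2^{O(p)}\,\mathrm{poly}$, a family of labelings of the vertices by $\{1,\dots,p\}$ such that every set of at most $p$ vertices is labeled injectively by some member. For each labeling, we use dynamic programming to find the best union whose vertices have distinct labels. It is built one component at a time, and one edge at a time. A state records:

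- the set of labels used;
- the two ends of the current component, and whether its end edges lie in $M$;
- the numbers of added and deleted edges;
- the number of edges used from each core class.

The last item takes at most $\prod_{i\text{ in the core}}(k_i+1)\le2^K$ values. The state determines which continuations are allowed, and there are $2^{O(p)}\,\mathrm{poly}$ states. ∎

**Lemma 3.** *Let $y$ be a fractional matching in a bipartite multigraph. Let $0<\delta\le1$, and suppose that*
$$\sum_v\max\{0,\,y(v)-1+\delta\}\le J.$$
*Given weights $w$ and a family of disjoint edge sets, one can find in polynomial time a matching $M$ with $w\cdot M\ge w\cdot y$ such that every set $S$ in the family satisfies*
$$|M[S]-y[S]|\le D:=2(J+2)/\delta .$$

*Proof.* Call the two sides left and right. For each right vertex put $u_v=\max\{y(v),1-\delta\}$. Start from $z=y$, and let $L$ be the set of edges on which $z$ is fractional.

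While $|L|>D$, fix the values outside $L$. Replace $z$ by an extreme point that maximizes $w\cdot z$ subject to $0\le z\le1$ and

- $z(v)\le1$ for each left vertex with at least two edges in $L$;
- $z(v)\le u_v$ for each right vertex with at least two edges in $L$;
- $z[S]=y[S]$ for each given set with more than $D$ edges in $L$.

The previous point is feasible, since these constraints are only dropped as $L$ shrinks. So the weight does not decrease. A vertex that meets $L$ has no edge fixed at 1, so the new point is again a fractional matching.

We claim that some edge of $L$ becomes integral. Suppose not, and let $n_1$ and $n_2$ count the tight left and right constraints. Then $n_1\le z[L]$ and $n_1\le|L|/2$. At a tight right vertex, the values $1-z_e$ over its edges in $L$ sum to at least
$$2-u_v=1+\delta-\max\{0,\,y(v)-1+\delta\}.$$
Thus $(1+\delta)n_2\le|L|-z[L]+J$. Combining the three bounds gives
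$$(1+\delta)(n_1+n_2)\le(1+\delta/2)|L|+J .$$
Since $\delta/2=(J+2)/D$ and $|L|>D$, it follows that
$$|L|-n_1-n_2\ \ge\ \frac{(J+2)|L|/D-J}{1+\delta}\ \ge\ \frac{|L|}{D}.$$
There are fewer than $|L|/D$ set equations. So fewer than $|L|$ constraints are tight, which is impossible at an extreme point. This proves the claim.

When $|L|\le D$, replace $z$ on $L$ by a maximum-weight matching within $L$. By bipartite integrality, this does not lower the weight. Each $z[S]$ is unchanged until $S$ has at most $D$ fractional edges, and afterwards it changes by at most $D$. ∎

**Lemma 4.** *Let $\mathcal Z$ be a set of 0/1 vectors and let $x$ be rational. Suppose an oracle maps each weight vector $w$ to some $Z_w\in\mathcal Z$. In polynomial time and with polynomially many oracle calls, one can either write $x$ as a convex combination of members of $\mathcal Z$, or find $w$ with $w\cdot Z_w<w\cdot x$.*

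*Proof.* Run the ellipsoid method on the following system in the unknown $w$:
$$w\cdot(x-Z)\ge1\quad\text{for all }Z\in\mathcal Z .$$
At a query $w$, stop if $w\cdot Z_w<w\cdot x$. Otherwise $Z_w$ supplies a violated inequality.

If we never stop early, the method ends with polynomially many inequalities that are jointly infeasible (Grötschel, Lovász and Schrijver 1988, Chapter 6). No hyperplane then strictly separates $x$ from the corresponding vectors. So $x$ lies in their convex hull, and a linear program finds the coefficients. ∎

### Proofs

**Proof of Theorem 1**: Petrank (1994) proved the following for some constant $\gamma>0$. Given a three-dimensional matching instance with three parts of size $n$, it is NP-hard to distinguish the case of a perfect matching from the case where every matching has at most $(1-\gamma)n$ triples.

Fix an integer $q>3/\gamma$ with $q\geq 2$, and put $\varepsilon_0=1/q$. The *cap gadget* consists of $q$ new flights and a new class of $q-1$ marshals, each of whom may protect any one of those flights. Adding it changes a value $z$ to $\min\{z,1-1/q\}$. In a subset-closed game, excess coverage can be dropped at random. So some equilibrium of the enlarged game has headroom $\varepsilon_0$.

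(a) Read the three parts as marshals, outbound flights and return flights. Each triple permits a marshal to fly a round trip, or either of its legs. A perfect matching gives value 1. In the other case, at most $(1-\gamma)n$ marshals protect two flights. Every pure strategy then misses at least $\gamma n$ of the $2n$ flights, so the value is at most $1-\gamma/2$. The two cases remain distinct after we add the cap gadget.

(b) Bin packing with unary item sizes is W[1]-hard when the parameter is the number $m$ of bins (Jansen et al. 2013). Let the capacity be $b$. We may assume that the total size is at most $mb$, and we add unit items to make it exactly $mb$.

For an item of size $a$, join two new flights by $m$ internally disjoint paths of $2a-1$ edges. All paths have odd length, so the graph is bipartite. The odd-numbered edges of the $i$th path belong to class $i$, which has $b$ marshals. All even-numbered edges belong to one further class with $(m-1)\sum_{\text{items}}(a-1)$ marshals. Permit single legs as well.

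There are exactly half as many marshals as flights. So the value is 1 if and only if some perfect matching of the flights respects all budgets. In the gadget of an item, a perfect matching takes the $a$ odd-numbered edges of one path and the even-numbered edges of all the others. Hence such a matching exists if and only if the items can be packed.

(c) Take the $3n$ elements as flights, and the triples and their subsets as schedules. Use one class of $n$ marshals. A perfect matching gives value 1. In the other case, at most $(1-\gamma)n$ marshals protect three flights, so the value is at most $1-\gamma/3$. Add the cap gadget. ∎

**Proof of Theorem 3**: Let $x\in Q\cap R_\varepsilon$, and apply Lemma 1 to $x$ and $M$. The vector $y$ is a convex combination of matchings without core edges, so $w\cdot y\le w\cdot M$. Thus the random matching $Z$ of the lemma satisfies
$$\mathbb E[w\cdot Z]=w\cdot x+w\cdot M-w\cdot y\ge w\cdot x .$$
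A heaviest core-feasible matching near $M$ is at least as heavy, and Lemma 2 finds one. ∎

**Proof of Theorem 4**: Clearly $conv(P)\subseteq Q\cap MgS$. Fix $x\in Q\cap MgS\cap R_\varepsilon$ and weights $w$. We construct $Z\in P$ with $w\cdot Z\ge w\cdot x$. As $w$ is arbitrary, this also proves that $x\in conv(P)$.

Put $\Lambda=(K+1)/\varepsilon$. Then $s\le17\Lambda$ and $2K\le\Lambda$. Every large class has $k_i\ge600\Lambda/\varepsilon\ge1200\Lambda$. Below, $i$ ranges over the large classes.

*Step 1: padding.* Give class $i$ a further $2k_i$ isolated dummy edges of weight zero. Spread the mass $k_i-x[E_i]$ evenly over them. Each gets at most $1/2$, so $x$ remains in $Q\cap R_\varepsilon$ for the enlarged graph. Now $x[E_i]=k_i$.

*Step 2: shifting.* Sort $E_i$ by decreasing weight. Let $T_i$ be the shortest prefix with $x[T_i]\ge k_i/2$, so that $x[T_i]\le k_i/2+1$. Let $\lambda_i$ be the weight of its last edge. Define $w'=w-\lambda_i$ on $E_i$, and $w'=w$ on core edges. Then $w'\ge0$ on $T_i$ and $w'\le0$ on $E_i\setminus T_i$.

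*Step 3: creating a surplus.* Let $Y$ be the polytope of fractional matchings $z$ on the non-core edges that satisfy
$$\sum_v\max\{0,\,z(v)-1+\varepsilon/4\}\le2K,$$
$$z[E_i]\ge k_i+50\Lambda\quad\text{and}\quad z[T_i]\le k_i-50\Lambda\quad\text{for all } i .$$

*Claim.* Let $M$ be any matching without core edges, and let $y$ be the vector from Lemma 1. Some $y^+\in Y$ has $w'\cdot y^+\ge w'\cdot y$.

Obtain $y^+$ from $y$ by adding $(\varepsilon/4)x_e$ on every edge $e\in\bigcup_iT_i$ that has no endpoint in $H$. This does not lower the $w'$-weight. Outside $H$, the loads are at most $1-\varepsilon/4$. On $H$ they are unchanged, and so at most 1. The first sum in the definition of $Y$ is therefore at most $|H|\varepsilon/4\le2K$.

The random matching of Lemma 1 is always near $M$, so $|y[S]-x[S]|\le s$ for every edge set $S$. Also, the edges that meet $H$ have $x$-mass at most $8K/\varepsilon$. Hence
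$$y^+[E_i]\ \ge\ k_i-s+\frac\varepsilon4\Big(\frac{k_i}2-\frac{8K}\varepsilon\Big)\ \ge\ k_i+(75-17-1)\Lambda ,$$
$$y^+[T_i]\ \le\ \frac98\Big(\frac{k_i}2+1\Big)+17\Lambda\ \le\ k_i-50\Lambda .$$
This proves the claim. In particular, $Y$ is non-empty.

*Step 4: rounding.* Compute $y^*$ maximizing $w'$ over $Y$ by linear programming. Apply Lemma 3 to $y^*$ in the graph of non-core edges. Use the weights $w'$, the parameters $\delta=\varepsilon/4$ and $J=2K$, and the sets $T_i$ and $E_i\setminus T_i$. Here $D=16\Lambda$. We obtain a matching $M$ without core edges such that
$$w'\cdot M\ge w'\cdot y^*,\qquad M[E_i]\ge k_i+18\Lambda,\qquad M[T_i]\le k_i-34\Lambda .$$

*Step 5: inserting the core.* Apply Lemma 1 and the claim to this $M$. They give
$$w'\cdot y\le w'\cdot y^+\le w'\cdot y^*\le w'\cdot M .$$
So the random matching of Lemma 1 has expected $w'$-weight at least $w'\cdot x$. By Lemma 2 we can find a core-feasible $Z$ near $M$ with $w'\cdot Z\ge w'\cdot x$. Since $s\le17\Lambda$, it satisfies $Z[E_i]\ge k_i$ and $Z[T_i]\le k_i$.

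*Step 6: trimming.* Delete edges of $Z$ in $E_i\setminus T_i$ until $Z[E_i]=k_i$. This does not lower the $w'$-weight. Now $Z$ and $x$ have the same total in every large class, so
$$w\cdot Z-w\cdot x=w'\cdot Z-w'\cdot x\ge0 .$$
Removing the dummy edges of Step 1 leaves the required pure strategy. ∎

**Proof of Theorem 2**: Let $\mathcal C=Q\cap MgS\cap R_\varepsilon$. By Theorem 4, this is the set of implementable marginals with headroom ε.

We build a separation oracle for $\mathcal C$. Given $x$, first check the explicit inequalities of $MgS$ and $R_\varepsilon$. Then run Lemma 4 on the core-feasible matchings, with the oracle of Theorem 3. If it returns a convex combination, then $x\in\mathcal C$. Otherwise it returns $w$ with
$$w\cdot x>w\cdot Z_w\ge\max_{x'\in\mathcal C}w\cdot x' ,$$
and this $w$ separates $x$ from $\mathcal C$.

If $x\in\mathcal C$, run Lemma 4 again, now on $P$ with the oracle of Theorem 4. That oracle always reaches weight $w\cdot x$, so we obtain a mixed strategy with mean $x$. This proves (a).

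The polytope $\mathcal C$ is the intersection of a 0/1 polytope with explicit inequalities, so its facets have polynomial encoding length. By the equivalence of separation and optimization (Grötschel, Lovász and Schrijver 1988), linear programs over $\mathcal C$ can be solved exactly with polynomially many oracle calls.

As in Conitzer and Sandholm (2006), solve one program for each flight $t$. It maximizes the defender's utility at $t$ over $x\in\mathcal C$, subject to $t$ being a best response of the adversary. Decompose the best solution found, using (a). This proves (b). The bound in terms of τ follows from (1). ∎

**Proof of Theorem 5**: There is a constant $\gamma>0$ such that every even $m\ge4$ admits a cubic graph on $m$ vertices in which each vertex set $A$ with $|A|\le m/2$ has at least $\gamma|A|$ outgoing edges. For large $m$ this follows from Bollobás (1988), and for bounded $m$ any connected cubic graph will do.

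If $K\ge12$, let Γ be such a graph with $m=2\lfloor K/6\rfloor$. Otherwise let Γ be a single vertex, with $m=1$. In both cases $m\ge(K+1)/12$. Let $\ell$ be the largest even integer at most $c_1/\varepsilon$, for a small constant $c_1>0$ chosen below. Put $b=\lfloor m\ell/(25\varepsilon)\rfloor$.

For each vertex $u$ of Γ, create a cycle of $2(\ell+\deg u)$ schedules, alternately called *true* and *false*. For each ordered pair $(u,v)$ of adjacent vertices, create a class with one marshal. It owns one true edge of cycle $u$ and one false edge of cycle $v$, and different classes own different edges. These classes have at most $K$ marshals in total.

One further class owns the remaining $m\ell$ true edges, and another owns the remaining $m\ell$ false edges. Each of these two classes also owns $b$ isolated edges and has $b+m\ell/2$ marshals. For small enough $c$, this is at least $c(K+1)/\varepsilon^2$.

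Let $x$ equal $1/2$ on cycle edges and $1$ on isolated edges. It lies in $MgS$. It is also the average of the all-true and all-false perfect matchings, both of which respect the one-marshal classes. So $(1-\varepsilon)x\in Q\cap MgS\cap R_\varepsilon$.

Suppose that this marginal is implementable. Call a cycle *broken* if it is not perfectly matched. The expected number of broken cycles is at most $\varepsilon m(2\ell+6)$. The expected number of unused isolated edges is $2\varepsilon b$. By Markov's inequality, some pure strategy has $\beta\le3\varepsilon m(2\ell+6)$ broken cycles and at most $6\varepsilon b$ unused isolated edges. Choose $c_1$ and then $c$ so small that $\beta(1+3/\gamma)\le m/4$.

Every unbroken cycle is all true or all false. The one-marshal classes prevent a true cycle from being adjacent to a false one. So all edges of Γ that leave the smaller of these two groups end at broken cycles, and that group has at most $3\beta/\gamma$ members. The larger group therefore has at least $3m/4$ members. Its class uses at least
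$$3m\ell/4+b-6\varepsilon b>b+m\ell/2$$
marshals, which exceeds its budget. ∎

**Proof of Corollary 2**: Securing utility $z$ at flight $t$ requires coverage
$$a_t(z)=\max\Big\{0,\frac{z-U_u^t}{U_s^t-U_u^t}\Big\}.$$
For every $z\le z^*$, we can thin an equilibrium so that its coverage is exactly $a(z)$. To do so, drop each protected flight with a suitable probability, which subset-closure allows. Note that $\max_ta_t(z^*)=1-\varepsilon^*$.

Apply Theorem 2 with $\varepsilon=1/2,1/4,\dots$, and stop when the value $z$ found satisfies $\max_ta_t(z)<1-\varepsilon$. At that point $z=z^*$. Otherwise, thinning an equilibrium to $a(z')$ for $z'$ slightly above $z$ would give a better strategy with headroom ε. The test succeeds as soon as $\varepsilon<\varepsilon^*$, so every value tried is at least $\varepsilon^*/2$. This gives the running time.

For the last statement, every strategy covers some flight with probability at most $2k/n$. If $2k\le n$, then $U_s^t-z^*$ is at least $1-2k/n$ times the smallest stake. Dividing by the largest stake gives the bound. If $2k>n$, the bound is trivial. ∎

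**Proof of Proposition 1**: Group the teams by the set of resources that they use. Introduce an integer variable for the number of passengers sent to each of the at most $2^r$ groups. The capacity constraints involve only these variables. Once they are fixed, what remains is a transportation problem with integral data, whose extreme points are integral.

Linear optimization over $P$ is therefore a mixed integer program with at most $2^r$ integer variables. It can be solved in time $f(r)\,\mathrm{poly}$ (Lenstra 1983). With this optimization oracle, the ellipsoid method solves the equilibrium program over $conv(P)$ and decomposes its solution into pure strategies (Grötschel, Lovász and Schrijver 1988). ∎
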